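# How High Must the Degree of a Head Node Be? A Threshold and the Optimal Exponent for Pseudo-Labeling under a Homophily Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

TuneUp (Hu et al. 2022) transfers supervision from high-degree head nodes to low-degree tail nodes. Its analysis says that pseudo-labels remove the dimension $d$ from the rate $\sqrt{d/m}$ for $m$ labels, but it assumes heads of full degree. Here we determine how far the degree can be lowered.

We consider binary labels on large worst-case graphs in which every head has degree at least $D$ and agrees with at least a $(1+\gamma)/2$ fraction of its neighbors. Labels are revealed independently at a small rate $\rho$, and tails are isolated nodes distributed like heads. Let $\lambda=-D\ln(1-\rho)\approx\rho D$. If $\gamma^2\lambda$ is below a constant, no algorithm improves on the supervised rate $\min\{1,\sqrt{d/m}\}$. If it is above a constant depending on $\varepsilon$, the optimal pseudo-label error is $q=e^{-(1\pm\varepsilon)\gamma\lambda}$, and the optimal excess risk on tails is $\min\{q,\sqrt{qd/m}\}$ for some $q$ in that range. Thus the threshold depends on the square of the margin, while the exponent is linear in it.

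Our optimal teacher is not computationally efficient. A polynomial-time teacher attains nearly half the exponent once $\gamma^2\lambda$ exceeds a large multiple of $\ln(2/\gamma)$.

## 1 Introduction

Graph neural networks (GNNs) tend to be least accurate on nodes with few neighbors (Tang et al. 2020; Subramonian, Kang, and Sun 2024). TuneUp addresses this in two stages. A teacher first pseudo-labels the graph, and a student then fits those labels with edges dropped. Hu et al. (2022) bound the resulting generalization gap on isolated nodes by roughly $\sqrt{1/m}+Q$, where $Q$ is the teacher's training error. Without pseudo-labels, their bound is roughly $\sqrt{d/m}$.

That analysis uses heads of full degree. Such heads have identical aggregation rows, so the teacher gives them all the same label, and $Q$ is small only when nearly all labeled heads share one class. It is left open whether the gain survives on sparse graphs whose neighborhoods contain both classes.

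Here we answer this question for graphs with a homophily margin $\gamma$ at every head. The gain appears when each head has on the order of $1/\gamma^2$ labeled neighbors. Below this point, we construct graphs on which any algorithm has the supervised rate, however many unlabeled heads it sees. This covers every architecture, curriculum and post-processing of pseudo-labels.

Above this point, one can do much better than voting suggests. A vote among labeled neighbors needs on the order of $\gamma^{-2}\ln(1/\delta)$ of them to reach error $\delta$. We show that, on large graphs and for $\rho$ and $\delta$ below a constant, the optimal number is

$$\Theta\!\left(\frac1{\gamma^2}+\frac{\ln(1/\delta)}{\gamma}\right).$$

In particular, multiplying the degree by a constant takes the optimal pseudo-label error from a constant to $e^{-\Omega(1/\gamma)}$. The upper bound needs no expansion, regularity or randomness of the graph.

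## 2 General Setup and Conventional Pseudo-Labeling

### General Setup

- **Graph.** A simple undirected graph on $n$ heads, with neighborhoods $N_i$ of size at least $D\ge1$. Head $i$ has an arbitrary feature $x_i$.
- **Labels.** A vector $y\in\{\pm1\}^n$ with margin $\gamma\in(0,1]$. This means that $y_if_i\ge\gamma$ for every $i$, where $f_i=|N_i|^{-1}\sum_{j\in N_i}y_j$.
- **Supervision.** Each label is revealed independently with probability $\rho\in(0,1)$. We put $m=\rho n$ and $\lambda=-D\ln(1-\rho)$.
- **Tails.** A tail is an isolated node with the feature and label of a uniformly random head. The risk of a predictor $h$ is $L(h)=n^{-1}\sum_i\mathbf 1\{h(x_i)\ne y_i\}$.
- **Benchmark.** A class $\mathcal H$ of $\pm1$-valued predictors with VC dimension $d\ge2$, such as a GNN architecture evaluated on isolated nodes.

The assumption on tails is the degree invariance of Hu et al., without their sampling term that vanishes with the graph size. Their $d$ is a layer width that serves as a bound on the VC dimension. We use the VC dimension directly.

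Algorithms may be randomized and know $D,\gamma,\rho$. A *teacher* maps the graph and the revealed labels to pseudo-labels $\hat y$. Features cannot help it in the worst case, since they may be constant. A *learner* also sees all features and outputs any predictor $\hat h$. Define

$$\mathcal Q=\inf_{\hat y}\sup\ \mathbb E\,\frac{|\{i:\hat y_i\ne y_i\}|}{n},\qquad \mathcal E=\inf_{\hat h}\sup\Big(\mathbb EL(\hat h)-\min_{h\in\mathcal H}L(h)\Big).$$

The suprema run over all graphs, features and labelings as above.

### Conventional Pseudo-Labeling

The second stage of TuneUp, with all edges dropped and exact optimization, minimizes the pseudo-labeled loss over $\mathcal H$. This loss differs from $L$ by at most the fraction of wrong pseudo-labels. Hence, for every $\mathcal H$,

$$\mathcal E\le2\mathcal Q.\tag{1}$$

The simplest teacher takes a majority vote among labeled neighbors. For small $\rho$ and $\gamma$, its error exponent at a head of degree $D$ and margin $\gamma$ is about $\gamma^2\lambda/2$.

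**Issue with voting.** If two valid labelings differ at $v$, they differ on at least a $\gamma$ fraction of $N_v$. The sample misses that fraction with probability at most $e^{-\gamma\lambda}$. Voting cannot use this fact, because it records only how many labeled neighbors are in each class and not which ones they are.

## 3 An Improved Teacher

Our teacher estimates the entire labeling of each neighborhood. A *view* at $i$ is a vector $g^i\in\{\pm1\}^{N_i}$. Its error $e_i$ is the fraction of $N_i$ on which it differs from $y$.

**Forbidding patterns.** For each set $I$ of $k$ heads, labels in their neighborhoods let us name one pattern $\pi(I)\in\{\pm1\}^I$ that is very unlikely to be $y_I$. The confidence improves exponentially in $k$, however much the neighborhoods overlap.

**Refining views.** The labelings that avoid these patterns form a class of VC dimension less than $k$. Labels inside $N_v$ therefore determine a view at the fast rate of noiseless learning. Better views, in turn, make the next forbidden patterns cheaper to find.

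> **Algorithm 1.** Parameters are given in Appendix A.2.
> 1. Split the labels into independent batches, and start with arbitrary views.
> 2. Repeat for $O(\log(2/\gamma))$ rounds:
>    - Compute forbidden patterns from the current views and a fresh batch.
>    - At each $v$, choose a view that fits another fresh batch, avoids the patterns on a typical sample from $N_v$, and has mean of absolute value at least $\gamma$.
> 3. Let $\hat y_v$ be the sign of the mean of the final view at $v$.

## 4 Theoretical Analysis

Theorem 1 establishes three statements.

1. Below the threshold, the factor $d$ cannot be removed. Supervised training with edges dropped is already optimal up to a constant.
2. Above the threshold, the optimal pseudo-label error has exponent $\gamma\lambda$, with leading constant one.
3. Above the threshold, fitting the pseudo-labels gives excess risk about $q$. Correcting the loss with held-out labels gives about $\sqrt{qd/m}$. The better of the two is optimal, up to the $\varepsilon$ in the exponent.

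**Theorem 1.** *There are absolute constants $c,C>0$, and a constant $C_\varepsilon$ for each $\varepsilon\in(0,1)$, such that the following holds in the setup of Section 2 whenever $\rho\le c$.*

*(i) If $\gamma^2\lambda\le c$ and $n\ge C(D+1/\rho)$, then $\mathcal Q\ge c$ and*

$$c\min\{1,\sqrt{d/m}\}\le\mathcal E\le C\min\{1,\sqrt{d/m}\}.$$

*(ii) Suppose $\gamma^2\lambda\ge C_\varepsilon$ and $n\ge C_\varepsilon D$. Put $q_-=e^{-(1+\varepsilon)\gamma\lambda}$ and $q_+=e^{-(1-\varepsilon)\gamma\lambda}$. Then $q_-\le\mathcal Q\le q_+$ and*

$$\min\{q_-,\sqrt{q_-d/m}\}\le\mathcal E\le\min\{q_+,\sqrt{q_+d/m}\}.$$

*The upper bounds in (ii) hold for all $n$ and $\rho$. Moreover, Algorithm 1 satisfies $\mathbb P(\hat y_v\neq y_v)\le q_+$ at every head $v$.*

Algorithm 1 uses exhaustive search. An exponent linear in $\gamma$ can also be reached efficiently.

**Theorem 2.** *For each $\varepsilon\in(0,1/2)$ there is $C_\varepsilon$ with the following property. If $\gamma^2\lambda\ge C_\varepsilon\ln(2/\gamma)$, then a teacher that reads only the two-hop neighborhood of $v$, and runs in expected time polynomial in its size and in $\lambda$, satisfies $\mathbb P(\hat y_v\ne y_v)\le e^{-(1/2-\varepsilon)\gamma\lambda}$.*

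Complete proofs are in the Appendix.

## 5 Related Work

### Theory for Tail Nodes

Hu et al. (2022) derive their bound from a rank bound of Esser, Vankadara, and Ghoshdastidar (2021), and give no lower bound. Subramonian, Kang, and Sun (2024) give degree-dependent upper bounds on GNN errors with random features. Sharp error exponents and recovery thresholds are known for stochastic block models (Zhang and Zhou 2016; Wang and Wang 2024), where the edges are independent. Our bounds concern worst-case graphs and all algorithms. The rate $\sqrt{d/m}$ is classical without a graph. Theorem 1(i) shows that it persists when the graph is known to be homophilous.

### Margins and Stable Labelings

The closest upper bounds are the voting guarantees of Balcan and Blum (2006) for similarity functions, and of Balcan et al. (2013) for self-determined communities. Under analogous margin conditions, they use at least order $\gamma^{-2}\log(1/\delta)$ samples. We know of no earlier bound for general graphs that separates these two factors.

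Our threshold construction uses sign matrices with exponentially many gapped local optima. This phenomenon is known (Minzer, Sah, and Sawhney 2023; Dandi, Gamarnik, and Zdeborová 2023). Lemma 3 is a weak form of the first-moment estimate in that literature, and we include a short proof.

### Techniques

Learning from forbidden patterns appears in Bousquet et al. (2021). Our test uses the truncation idea of Catoni (2012), and Lemma 2 adapts the ghost sample of Vapnik and Chervonenkis (1971). The corrected loss in Appendix A.3 is that of doubly robust self-training and prediction-powered inference (Zhu et al. 2023; Angelopoulos et al. 2023). Theorem 2 builds on the perceptron argument (Novikoff 1962) and on sample compression (Littlestone and Warmuth 1986).

## 6 Conclusions

Under a homophily margin $\gamma$ and a small label rate $\rho$, the benefit of pseudo-labels for isolated tails extends from full head degree down to degree of order $1/(\rho\gamma^2)$, and no further. Above that degree we determined the optimal exponent. The results are worst-case statements that require the margin at every head, and they do not say that a gradient-trained GNN attains the optimum. We leave open the constant in the threshold and whether the full exponent is attainable in polynomial time.

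## References

- Angelopoulos, Bates, Fannjiang, Jordan, and Zrnic. 2023. Prediction-powered inference. *Science*.
- Balcan and Blum. 2006. On a theory of learning with similarity functions. *ICML*.
- Balcan, Borgs, Braverman, Chayes, and Teng. 2013. Finding endogenously formed communities. *SODA*.
- Bousquet, Hanneke, Moran, van Handel, and Yehudayoff. 2021. A theory of universal learning. *STOC*.
- Catoni. 2012. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*
- Dandi, Gamarnik, and Zdeborová. 2023. Maximally-stable local optima in random graphs and spin glasses. arXiv:2305.03591.
- Esser, Vankadara, and Ghoshdastidar. 2021. Learning theory can (sometimes) explain generalisation in graph neural networks. *NeurIPS*.
- Hu, Cao, Huang, Huang, Subbian, Kawaguchi, and Leskovec. 2022. TuneUp: A simple improved training strategy for graph neural networks. arXiv:2210.14843.
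- Littlestone and Warmuth. 1986. Relating data compression and learnability. Manuscript.
- Minzer, Sah, and Sawhney. 2023. On perfectly friendly bisections of random graphs. arXiv:2305.03543.
- Novikoff. 1962. On convergence proofs on perceptrons. *Symp. Mathematical Theory of Automata*.
- Subramonian, Kang, and Sun. 2024. Theoretical and empirical insights into the origins of degree bias in graph neural networks. *NeurIPS*.
- Tang et al. 2020. Investigating and mitigating degree-related biases in graph convolutional networks. arXiv:2006.15643.
- Vapnik and Chervonenkis. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*
- Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.
- Wang and Wang. 2024. Optimal exact recovery in semi-supervised learning. arXiv:2412.13754.
- Zhang and Zhou. 2016. Minimax rates of community detection in stochastic block models. *Ann. Statist.*
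- Zhu et al. 2023. Doubly robust self-training. *NeurIPS*.

# Appendix

## A.1 Technical Details

The constants $c,C$ are absolute and may change from line to line. It suffices to prove the results for $\varepsilon\le1/8$, with $O(\varepsilon)$ in place of $\varepsilon$. Put $\kappa=\gamma^2\lambda$. When $\kappa\ge1$,

$$\lambda\ge\kappa,\qquad\gamma\lambda\ge\sqrt\lambda,\qquad\ln\lambda=\ln\kappa+2\ln(1/\gamma).\tag{2}$$

A *batch of size $\mu$* consists of independent counts $K_j\sim\mathrm{Poisson}(\mu/D)$, with $y_j$ revealed when $K_j>0$. For $\mu=\lambda$ we have $\mathbb P(K_j>0)=\rho$. An algorithm can therefore simulate a batch of size $\lambda$, and split it into independent batches of total size at most $\lambda$.

By thinning, a batch of size $\mu$ yields a *$\mu$-sample of $N_v$*. This is a $\mathrm{Poisson}(\mu)$ number of independent uniform points of $N_v$, with their labels.

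Let $p_{ij}=\mathbf 1\{j\in N_i\}D/|N_i|$. Then $0\le p_{ij}\le1$, $\sum_jp_{ij}=D$ and $\sum_jp_{ij}y_j=Df_i$.

We use three standard facts.

- **Sauer's lemma.** A class on $N$ points that shatters no $k$-set has at most $\sum_{l<k}\binom Nl$ members.
- **Harris's inequality.** The intersection of increasing events of independent variables has probability at least the product of their probabilities.
- **The VC chaining bound** (Vershynin 2018, Section 8.3). For any points $x_1,\dots,x_N$ and independent uniform signs $s_l$, we have $\mathbb E\sup_{h\in\mathcal H}|\sum_ls_lh(x_l)|\le C\sqrt{dN}$.

## A.2 Upper Bound for the Teacher

**Lemma 1.** *Fix views, a number $a\in(0,1]$ and a set $I$ of $k$ heads. From a batch of size $\mu$ one can compute $\pi(I)\in\{\pm1\}^I$ such that, if $e_i\le a$ for all $i\in I$, then*

$$\mathbb P\big(y_I=\pi(I)\big)\le\exp\!\Big(-\frac{k\gamma^2\mu}{32\sqrt a}\Big).$$

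*Proof.* For $\sigma\in\{\pm1\}^I$ and $s=\pm1$, define

$$n_j(s)=\sum_{i\in I}p_{ij}\mathbf 1\{g^i_j\ne s\},\qquad U_j(s)=s\sum_{i\in I}\sigma_ip_{ij}\mathbf 1\{g^i_j\ne s\}.$$

We have $\sum_{j,s}n_j(s)=kD$. For uniform $\sigma$, we have $\mathbb EU_j(s)^4\le3n_j(s)^2$. So we can fix $\sigma$, without knowing $y$, such that $\sum_{j,s}U_j(s)^4/n_j(s)\le3kD$, where $0/0=0$.

Write $U_j=U_j(y_j)$. Since $\sum_jn_j(y_j)=D\sum_{i\in I}e_i\le akD$, the Cauchy–Schwarz inequality gives

$$\sum_jU_j^2\le2\sqrt a\,kD.$$

The identity $y_j-g_j^i=2y_j\mathbf 1\{g^i_j\ne y_j\}$ gives

$$\sum_jU_j=u_0+\frac D2\sum_{i\in I}\sigma_if_i,\qquad\text{where }u_0=-\frac12\sum_{i\in I}\sum_j\sigma_ip_{ij}g^i_j\text{ is known.}$$

Let $\psi$ be clipping to $[-1,1]$, so that $e^{\pm\psi(x)}\le1\pm x+x^2$ for all real $x$. Put $\theta=\gamma/(8\sqrt a)$. The statistic $Z=\sum_jK_j\psi(\theta U_j)-\mu\theta u_0/D$ uses only revealed labels. The Poisson moment generating function yields

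$$\mathbb Ee^{\pm Z}\le\exp\Big(\pm\frac{\mu\theta}2\sum_{i\in I}\sigma_if_i+2\mu\theta^2\sqrt a\,k\Big).$$

Set $\pi(I)=-\sigma$ if $Z\ge0$, and $\pi(I)=\sigma$ otherwise. If $y_I=\sigma$, then $\sum_i\sigma_if_i\ge k\gamma$. Hence $\mathbb P(Z<0)\le\exp(-\mu k(\theta\gamma/2-2\theta^2\sqrt a))$, which is the claimed bound. The case $y_I=-\sigma$ is symmetric. In every other case $y_I\ne\pi(I)$. ∎

**Lemma 2.** *Let $a,a'\in(0,1]$, $\eta\in(0,1/2]$ and $\Lambda=(1+1/\eta)\mu_2$. Assume $\eta a'\mu_2\ge4$, and let $1\le k\le\Lambda$ be an integer. Suppose the current views satisfy $\mathbb P(e_i>a)\le p$ for every $i$. From fresh batches of sizes $\mu_1$ and $\mu_2$ one can compute new views, each with mean of absolute value at least $\gamma$, whose errors satisfy*

$$\mathbb P(e'_v\ge a')\le4\Lambda p+\Big(\frac{e\Lambda}k\Big)^k\Big[4e^{-k\gamma^2\mu_1/(32\sqrt a)}+2e^{-(1-2\eta)a'\mu_2}\Big].$$

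*Proof.* Use the first batch to compute $\pi(I)$ for all $k$-sets $I\subseteq N_v$. Use the second to obtain a $\mu_2$-sample $X$ of $N_v$. Let $X'$ be an independent unlabeled $(\mu_2/\eta)$-sample, and let $T$ be the multiset union of $X$ and $X'$.

A labeling $z$ *passes* $T$ if $z_I\ne\pi(I)$ for every set $I$ of $k$ distinct nodes in $T$. Call $z\in\{\pm1\}^{N_v}$ *admissible* if it meets three conditions:

- it agrees with the labels on $X$;
- its mean has absolute value at least $\gamma$;
- it passes $T$ with probability at least $3/4$ over $X'$.

The new view is any admissible $z$, or the all-ones vector if there is none.

*The true labeling is usually admissible.* It meets the first two conditions. The sample $T$ is independent of the old views and of the first batch, and $\mathbb E\binom{|T|}{l}=\Lambda^l/l!$. By Lemma 1, $y$ fails to pass $T$ with probability at most

$$\Lambda p+\frac{\Lambda^k}{k!}e^{-k\gamma^2\mu_1/(32\sqrt a)}.$$

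By Markov's inequality, it is inadmissible with at most four times this probability.

*An admissible view is usually accurate.* Suppose the chosen $z$ is admissible and has error at least $a'$. The number of its errors on $X'$ is Poisson with mean at least $a'\mu_2/\eta$. By Chebyshev's inequality, this number is at least $u=(1-\eta)a'\mu_2/\eta$ with probability at least $1-1/(\eta a'\mu_2)\ge3/4$.

So with conditional probability at least $1/2$, the following event $\mathcal F$ occurs: some labeling passes $T$ and errs on at least $u$ points of $T$, all of which belong to $X'$.

Condition on $T$ and the patterns. Each point of $T$ belongs to $X'$ independently with probability $1/(1+\eta)$. The labelings that pass $T$ shatter no $k$-set in $T$. Sauer's lemma, followed by averaging over $T$, gives

$$\mathbb P(\mathcal F)\le(1+\eta)^{-u}\sum_{l<k}\frac{\Lambda^l}{l!}\le e^{-(1-2\eta)a'\mu_2}\Big(\frac{e\Lambda}k\Big)^k.$$

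Here we used $\ln(1+\eta)\ge\eta(1-\eta)$. Adding $2\mathbb P(\mathcal F)$ to the probability that $y$ is inadmissible proves the lemma. ∎

We now specify Algorithm 1. Assume that $\kappa$ is large in terms of $\varepsilon$.

**Preliminary rounds.** Let $R$ be the largest nonnegative integer with $\varepsilon2^{-13R}\ge\gamma$, or $R=0$ if there is none. In round $r=1,\dots,R$, apply Lemma 2 with

$$a=16^{1-r},\quad a'=16^{-r},\quad\eta=\tfrac14,\quad\mu_1=\mu_2=\mu=\varepsilon2^{-r}\lambda,\quad k=\lceil2^{-12r}\mu\rceil.$$

Since $2^{-12r}\mu\ge\gamma\lambda\ge1$, we have $\gamma\lambda\le k\le2^{1-12r}\mu$. In particular $k\le\Lambda=5\mu$ and $\eta a'\mu\ge2^{8r-3}k\ge4$. For $\varepsilon\kappa\ge768$, we also have

$$\ln\frac{e\Lambda}k\le11r,\qquad\frac{\gamma^2\mu}{32\sqrt a}=\frac{\varepsilon\kappa2^r}{128}\ge11r+1,\qquad\frac{a'\mu}2\ge2^{8r-2}k\ge(11r+1)k.$$

Let $p_r=\max_i\mathbb P(e_i>16^{-r})$ after round $r$. Then $p_0=0$ and $p_r\le20\lambda p_{r-1}+6e^{-\gamma\lambda}$. Since $R\le\ln\lambda$, (2) gives

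$$p_R\le(26\lambda)^Re^{-\gamma\lambda}\le e^{-(1-\varepsilon)\gamma\lambda}.$$

These rounds use batches of total size at most $2\varepsilon\lambda$.

**Final round.** Apply Lemma 2 with

$$a=16^{-R},\quad a'=\gamma,\quad\eta=\varepsilon,\quad\mu_1=\varepsilon\lambda,\quad\mu_2=(1-3\varepsilon)\lambda,\quad k=\Big\lceil\frac{32\sqrt a}{\varepsilon\gamma}\Big\rceil.$$

Here $\lambda/(2\varepsilon)\le\Lambda\le\lambda/\varepsilon$, so the hypotheses hold for large $\kappa$. The definition of $R$ gives $\sqrt a\le4(\gamma/\varepsilon)^{2/13}$. By (2), it follows that $\sqrt a\ln(e\lambda/\varepsilon)\le\ln\kappa+O_\varepsilon(1)$. Therefore

$$k\ln\frac{e\Lambda}k\le\ln\frac{e\lambda}\varepsilon+\frac{32(\ln\kappa+O_\varepsilon(1))}{\varepsilon\kappa}\,\gamma\lambda\le\varepsilon\gamma\lambda.$$

If $\hat y_v\ne y_v$, the means of the final view and of $y$ on $N_v$ differ by at least $2\gamma$. This forces $e'_v\ge\gamma$. We conclude that

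$$\mathbb P(\hat y_v\ne y_v)\le\frac{4\lambda}\varepsilon e^{-(1-\varepsilon)\gamma\lambda}+e^{\varepsilon\gamma\lambda}\big(4e^{-\gamma\lambda}+2e^{-(1-5\varepsilon)\gamma\lambda}\big)\le e^{-(1-7\varepsilon)\gamma\lambda}.\qquad∎$$

## A.3 Upper Bounds for Tail Nodes

Run the teacher on a batch of size $(1-\varepsilon)\lambda$. Its error set $B$ satisfies $\mathbb E|B|/n\le q:=e^{-(1-8\varepsilon)\gamma\lambda}$. As in (1), fitting its pseudo-labels gives excess risk at most $2q$.

Alternatively, let $K$ be the remaining batch, and put $\bar m=\varepsilon\lambda n/D\ge\varepsilon m$. Minimize over $\mathcal H$ the observable loss

$$\hat L(h)=\frac1n\sum_j\mathbf 1\{h(x_j)\ne\hat y_j\}-\frac1{\bar m}\sum_{j\in B}K_jy_jh(x_j).$$

Since $\mathbb EK_j=\bar m/n$,

$$L(h)-\hat L(h)=\frac1{\bar m}\sum_{j\in B}(K_j-\mathbb EK_j)y_jh(x_j).$$

Replacing $\mathbb EK_j$ by an independent copy of $K_j$ can only increase the expected supremum of the absolute value. The resulting sum runs over a $\mathrm{Poisson}(2\bar m|B|/n)$ number of points with independent uniform signs. The chaining bound and Jensen's inequality give

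$$\mathbb E\sup_{h\in\mathcal H}|L(h)-\hat L(h)|\le C\sqrt{qd/\bar m}.$$

Hence $\mathcal E\le\min\{2q,C\sqrt{qd/(\varepsilon m)}\}$. Absorbing the constants into $e^{\varepsilon\gamma\lambda}$ proves the upper bound in (ii).

For (i), use the whole batch and maximize $\sum_jK_jy_jh(x_j)$ over $\mathcal H$. The same calculation, summed over all heads, gives $\mathcal E\le C\sqrt{d/m}$. Trivially $\mathcal E\le1$. ∎

## A.4 Lower Bound below the Threshold

**Lemma 3.** *There are $c_0\in(0,1/2]$ and an integer $k_0$ such that, for every $k\ge k_0$, some symmetric $k\times k$ matrix $W$ with zero diagonal and off-diagonal entries $\pm1$ satisfies $|\Sigma|\ge e^{c_0k}$, where*

$$\Sigma=\{\sigma\in\{\pm1\}^k:\sigma_i(W\sigma)_i\ge c_0\sqrt k\text{ for all }i\}.$$

*Proof.* Choose $W$ uniformly. By symmetry, $\mathbb E|\Sigma|=2^kP$, where $P$ is the probability that every row sum is at least $c_0\sqrt k$.

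Fix $\eta\in(0,1/10]$ and put $\ell=\lfloor\eta k/2\rfloor$. Call a pair $\{i,j\}$ *short* if its cyclic distance is at most $\ell$. Let $S_i$ be the sum of the $2\ell$ short entries in row $i$. Let $Z$ be a sum of $k-1-2\ell$ independent uniform signs, and put $F(x)=\mathbb P(Z+x\ge c_0\sqrt k)$. Harris's inequality, applied conditionally on the short entries, gives $P\ge\mathbb E\prod_iF(S_i)$.

Now tilt each of the $k\ell$ short entries to have mean $k^{-1/2}$, and write $\tilde{\mathbb E}$ for the tilted expectation. The relative entropy of the tilt is $\eta k/4+O(1)$. Jensen's inequality gives

$$\ln P\ge k\,\tilde{\mathbb E}\ln F(S_1)-\eta k/4-O(1).$$

Under the tilt, $S_1/\sqrt k$ converges in law to $\eta+\sqrt\eta\,G$, with $G$ standard normal, and has a bounded fourth moment. Also, $F(x\sqrt k)\to\Phi((x-c_0)/\sqrt{1-\eta})$ uniformly in $x$, where $\Phi$ is the normal distribution function.

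We have $|S_1|\le\eta k$, and the usual binomial estimate gives $\mathbb P(Z\ge x)\ge e^{-C(1+x^2/k)}$ for $x\le k/8$. Thus $|\ln F(S_1)|\le C(1+S_1^2/k)$ for large $k$, which gives uniform integrability. Consequently,

$$\liminf_{k\to\infty}\frac{\ln\mathbb E|\Sigma|}k\ge\mathbb E\ln\Big[2\Phi\Big(\frac{\eta+\sqrt\eta\,G-c_0}{\sqrt{1-\eta}}\Big)\Big]-\frac\eta4.$$

Since $\ln(2\Phi(x))=\sqrt{2/\pi}\,x-x^2/\pi+O(|x|^3)$, the right side at $c_0=0$ equals

$$\Big(\sqrt{2/\pi}-\frac1\pi-\frac14\Big)\eta+O(\eta^{3/2}).$$

This is positive for small $\eta$. By continuity, the right side exceeds $c_0$ for some small $c_0>0$. ∎

**Features.** In both lower bounds, the features lie in a set $\xi_0,\dots,\xi_{d-1}$ shattered by $\mathcal H$. If $Y_g$ is the sum of the labels of the heads with feature $\xi_g$, then every predictor satisfies

$$L(h)-\min_{\mathcal H}L=\frac1n\sum_g|Y_g|\,\mathbf 1\{h(\xi_g)Y_g<0\}.\tag{3}$$

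A head gets the feature $\xi_0$ unless we say otherwise. We discard the nonnegative term $g=0$.

**The graph.** Put $b=\lfloor c_0/(4\rho)\rfloor$, which is at least $c_0/(8\rho)$ for small $\rho$.

Suppose first that $D\ge b$. Let $k=\max\{k_0,\lceil D/b\rceil+1\}$, so that $k\le C\lambda$, and take $W$ and $\Sigma$ from Lemma 3. A component has $2k$ blocks $(i,s)$ of size $b$, where $i\le k$ and $s=\pm1$. For $j\ne i$, join block $(i,s)$ completely to block $(j,sW_{ij})$. Every degree is $(k-1)b\ge D$.

For $\sigma\in\Sigma$, give block $(i,s)$ the label $s\sigma_i$. Its margin is

$$\frac{\sigma_i(W\sigma)_i}{k-1}\ge\frac{c_0}{\sqrt k}\ge\gamma,$$

provided $\gamma^2\lambda$ is below a small enough constant.

If instead $D<b$, take $k=1$ and $\Sigma=\{\pm1\}$, and make the two blocks disjoint cliques. The degree and margin conditions again hold, and $|\Sigma|\ge e^{c_0k}$.

In both cases a component has $O(D+1/\rho)$ nodes. Fill between $n/4$ and $n/2$ nodes with copies of it, and make the rest one clique with label $+1$. Draw $\sigma$ uniformly from $\Sigma$, independently in each copy. Index all the coordinates together as $\sigma_1,\dots,\sigma_M$. Then $M\asymp n/b\asymp m$.

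**The labels stay uncertain.** Each coordinate is observed with probability at most $2b\rho\le c_0/2$. The conditional entropy of $\sigma$ given the revealed labels is therefore at least $c_0M/2$.

Let $\sigma'$ be a conditionally independent copy of $\sigma$ given the revealed labels. Binary entropy in nats is at most $\sqrt{2p(1-p)}$. Subadditivity of entropy and Jensen's inequality now give

$$\mathbb E|\{t:\sigma_t\ne\sigma'_t\}|\ge c_1M,\qquad c_1=c_0^2/4.\tag{4}$$

**The uncertainty reaches the tails.** Let $N_0$ be a large constant and put $d'=\min\{d-1,\lfloor M/N_0\rfloor\}$. This is at least $1$ because $m\ge C$. Divide the coordinates into groups $g=1,\dots,d'$ with sizes in $[N,2N]$, where $N=\lfloor M/d'\rfloor\ge N_0$.

Draw uniform signs $s_t$, independently of everything else. For $t$ in group $g$, give block $(t,s_t)$ the feature $\xi_g$. Since these signs are independent of $(\sigma,\sigma')$ and of the revealed labels, the learner has the same expected excess risk under $\sigma$ and under $\sigma'$.

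Within group $g$, let $\alpha_g$ be the sum of $s_t\sigma_t$ over the coordinates where $\sigma_t=\sigma'_t$, and let $\beta_g$ be the sum over the others. Then $Y_g=b(\alpha_g+\beta_g)$ under $\sigma$, and $Y_g=b(\alpha_g-\beta_g)$ under $\sigma'$. By (3), the two excess risks of any predictor sum to at least

$$\frac bn\sum_g(|\beta_g|-|\alpha_g|)_+.$$

By (4), the expected number of groups with at least $c_1N/2$ disagreements is at least $c_1d'/4$. Condition on $(\sigma,\sigma')$ and consider such a group. Then $\alpha_g$ and $\beta_g$ are independent sums of uniform signs. Chebyshev's inequality gives $\mathbb P(|\alpha_g|\le2\sqrt N)\ge1/2$. The central limit theorem gives $\mathbb P(|\beta_g|\ge3\sqrt N)\ge c$ if $N_0$ is large. Hence

$$\mathcal E\ge c\,\frac bn\,d'\sqrt N\ge c\sqrt{d'/M}\ge c\min\{1,\sqrt{d/m}\}.$$

Finally, $\mathcal Q$ does not depend on $\mathcal H$. Applying (1) to a class with $d\ge m$ gives $\mathcal Q\ge c$. This completes the proof of Theorem 1(i). ∎

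## A.5 Lower Bound above the Threshold

**The graph.** Let $\gamma'=\gamma$ if $\gamma\le1-\varepsilon$, and $\gamma'=1$ otherwise. Put

$$\ell=\lfloor(1-\gamma')D/2\rfloor,\qquad b=D+1-2\ell\in[\gamma'D+1,\gamma'D+3).$$

A gadget consists of a *free block*, which is a clique of size $b$, and two *anchor* cliques of size $\lceil4D/\varepsilon\rceil+1$ with labels $+1$ and $-1$. Join the free block completely to $\ell$ nodes of each anchor.

Either constant label on the free block is valid. Its nodes have degree $D$ and margin $(b-1)/D\ge\gamma$. Anchor nodes have degree at least $D$. Their margin is at least $1-\varepsilon$ because $b\le2D$, and it equals $1$ when $\gamma'=1$.

A gadget has at most $14D/\varepsilon$ nodes. Fill between $n/4$ and $n/2$ nodes with $M$ gadgets, and make the rest one positive clique. A free block contains no revealed label with probability $q_0=(1-\rho)^b$. For large $\kappa$,

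$$\frac{Mb}n\ge\frac{\varepsilon\gamma}{56},\qquad\frac bn\ge\frac1m,\qquad e^{-(1+2\varepsilon)\gamma\lambda-3}\le q_0\le\frac12.\tag{5}$$

**The prior.** For a small absolute constant $c_2\le1$, put

$$d'=\min\{d-1,M\},\qquad s=\lfloor M/(3d')\rfloor,\qquad\Delta=\max\{1,\lfloor c_2\sqrt{sq_0}\rfloor\}.$$

Since $2s+\Delta\le M/d'$, we can form $d'$ disjoint groups of $2s+\Delta$ free blocks. Give group $g$ the feature $\xi_g$, and give unused free blocks the label $+1$. Independently in each group, let the numbers of positive and negative blocks be $(s+\Delta,s)$ or $(s,s+\Delta)$ with equal probability. Arrange these labels uniformly at random.

**The testing problem.** The numbers of observed positive and negative blocks are sufficient for testing the two cases. They are independent binomials with success probability $1-q_0$. Let $\omega$ be one minus the total variation distance between their two joint laws.

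- Suppose $c_2\sqrt{sq_0}\ge1$. By unimodality, the distance between $\mathrm{Bin}(t,1-q_0)$ and $\mathrm{Bin}(t+1,1-q_0)$ is at most the largest point mass of the former, which is at most $C/\sqrt{tq_0}$. So $1-\omega\le2C\Delta/\sqrt{sq_0}\le1/2$ for small $c_2$.
- Otherwise $\Delta=1$ and $sq_0<c_2^{-2}$. The outcome $(s,s)$ has probability $(s+1)q_0(1-q_0)^{2s}$ under both laws. So $\omega\ge c(s+1)q_0$.

By (3), each group contributes expected excess risk at least

$$\frac{b\Delta\omega}{2n}\ge c\,\frac bn\min\{(s+1)q_0,\sqrt{(s+1)q_0}\}.$$

We have $d'(s+1)\ge M/3$, and either $d'=M$ or $d'\ge d/2$. Summing over the groups therefore gives

$$\mathcal E\ge c\,\frac bn\min\{Mq_0,\sqrt{Mdq_0}\}.$$

By (5), this is at least $\min\{q_1,\sqrt{q_1d/m}\}$ with $q_1=c\varepsilon\gamma q_0$. Since $\ln(1/\gamma)\le1/\gamma=\gamma\lambda/\kappa$, we have $q_1\ge2e^{-(1+3\varepsilon)\gamma\lambda}$ for large $\kappa$. Applying (1) with $d\ge m$ gives $\mathcal Q\ge q_1/2$. This completes the proof of Theorem 1(ii). ∎

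## A.6 Proof of Theorem 2

**The teacher.** Take a batch $K$ of size $\mu=\varepsilon\lambda$ and an independent $(1-\varepsilon)\lambda$-sample $X$ of $N_v$. For $i\in N_v$ and a weight vector $w$, define

$$s_i=\frac1\mu\sum_jp_{ij}K_jy_j,\qquad z_i=\operatorname{sign}\Big(s_i+\frac1D\sum_jp_{ij}w_j\Big),$$

with $\operatorname{sign}(0)=1$. Start from $w=0$. While some $i\in X$ is misclassified, update $w_j\leftarrow w_j+\gamma y_ip_{ij}$ for all $j$. Stop after at most $k=\lceil e^{4/\varepsilon}/\gamma\rceil$ updates. Output the sign of the mean of $z$ on $N_v$. The claims on locality and running time are immediate.

**Making $k$ updates is unlikely.** An update at $i$ changes $\|w\|^2$ by at most $-2\gamma Dy_is_i+\gamma^2D$. It increases $\sum_jw_jy_j$ by at least $\gamma^2D$. The sum of $\gamma Dy_is_i$ over all updates is $(D/\mu)\sum_jw_jy_jK_j$. So after $k$ updates,

$$\sum_jw_jy_j\Big(\frac\mu D-K_j\Big)\ge\frac\mu{2D}\big(\|w\|^2+k\gamma^2D\big).\tag{6}$$

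Fix a sequence of $k$ update nodes. It determines $w$, and $|w_j|\le t:=\gamma k$. Put $\theta=(\ln t)/(2t)$, so that $\theta e^{\theta t}\le1$. We use the inequality $e^{-x}-1+x\le x^2e^{|x|}/2$. It shows that the moment generating function of the left side of (6) at $\theta$ is at most $\exp(\mu\theta\|w\|^2/(2D))$. Hence (6) has probability at most

$$e^{-\theta\mu k\gamma^2/2}=e^{-\gamma\mu(\ln t)/4}\le e^{-\gamma\lambda}.$$

The expected number of sequences drawn from $X$ is $\mathbb E|X|^k\le(\lambda+k)^k$. So $k$ updates occur with probability at most $(\lambda+k)^ke^{-\gamma\lambda}$.

**Stopping earlier is safe.** In this case $z$ is correct on $X$. It is determined by $K$ and a sequence of fewer than $k$ points of $X$. A wrong output requires $z$ to err on at least a $\gamma/2$ fraction of $N_v$.

By the Mecke formula for Poisson processes, when we sum over such sequences, the remaining points of $X$ again form a $(1-\varepsilon)\lambda$-sample. They miss the error set with probability at most $e^{-(1-\varepsilon)\gamma\lambda/2}$. The total failure probability is thus at most

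$$(\lambda+k)^ke^{-\gamma\lambda}+k(\lambda+k)^ke^{-(1-\varepsilon)\gamma\lambda/2}.$$

By (2), the condition $\kappa\ge C_\varepsilon\ln(2/\gamma)$ ensures that $k\le\lambda$ and $(k+1)\ln(2\lambda)\le\varepsilon\gamma\lambda/2$. The failure probability is therefore at most $e^{-(1/2-\varepsilon)\gamma\lambda}$. ∎
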